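# An exact formula for the subdifferentials of an infimal value function with generic smooth data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\varphi(x)=\inf_y\max_{0\le k\le s}g_k(x,y)$, where $x\in\mathbb R^n$ and $y\in\mathbb R^m$, under the compactness condition of Dorsch, Jongen and Shikhman. For an open and dense set of $C^\infty$ data we determine the Mordukhovich and Clarke subdifferentials of $\varphi$ at every point. The formula uses only derivatives of order at most two at the minimizers, and it is an upper estimate for all $C^2$ data. It also holds for Lipschitz semialgebraic outer functions that share a translation property of the maximum. We then decide when the known first-order upper estimate is generically an equality at every point. For $C^1$ data it always is. For $C^r$ data with $r\ge2$ it is if and only if $s=0$ or $n\le\max\{1,m-s+1\}$.

**Key Words.** infimal value function, Clarke subdifferential, Mordukhovich subdifferential, second-order conditions, genericity

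**AMS subject classification.** 49J52, 90C31, 90C47, 14P10

## 1 Motivation and preliminary results

Let $n,m\ge1$ and $s\ge0$, and let $g=(g_0,\dots,g_s):\mathbb R^n\times\mathbb R^m\to\mathbb R^{s+1}$ be continuously differentiable. Throughout, $F:\mathbb R^{s+1}\to\mathbb R$ is a fixed semialgebraic function with Lipschitz constant $L$, and we assume that there is a vector $e$ with
$$F(u+te)=F(u)+t\qquad\forall u\in\mathbb R^{s+1},\ t\in\mathbb R.$$
We put
$$\sigma:=F\circ g,\qquad \varphi(x):=\inf_{y\in\mathbb R^m}\sigma(x,y),\qquad M(x):=\{y:\sigma(x,y)=\varphi(x)\},$$
and write $\varphi_g$, $M_g$ when the data $g$ vary.

The main example is the *min-max case* $F(u)=\max_ku_k$, $e=(1,\dots,1)$, which arises in generalized semi-infinite optimization [8]. Another is $F(u)=u_0+F_1(u_1,\dots,u_s)$ with $F_1$ Lipschitz and semialgebraic. It covers the usual exact penalties for nonlinear, semidefinite and complementarity constraints.

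We use two conditions from [8], the second in an equivalent form.

**Condition C\*.** *For every $x$, each minimizing sequence of $\sigma(x,\cdot)$ has a convergent subsequence, and $M$ is locally bounded.*

**Compactness Condition CC.** *For every $\bar x$ one has $\liminf_{x\to\bar x,\,\|y\|\to\infty}\sigma(x,y)>\varphi(\bar x)$.*

Under C\*, $\varphi$ is locally the minimum of $\sigma(x,\cdot)$ over a fixed compact set. Hence $\varphi$ is locally Lipschitz, and $M$ is nonempty-valued and upper semicontinuous. Condition CC holds if and only if for every $\bar x$ there are a compact neighborhood $U$, a compact box $W\subseteq\mathbb R^m$ and $\eta>0$ with
$$\sigma(x,y)\ge\min_W\sigma(x,\cdot)+\eta\qquad\forall x\in U,\ y\notin W.\tag{1}$$
In particular, CC implies C\*.

For $1\le r\le\infty$ let $\mathcal D^r$ be the set of $C^r$ data fulfilling CC, with the strong (Whitney) $C^r$ topology. Property (1), with $\eta/3$, survives perturbations of size $\eta/(3L)$ on $U\times\mathbb R^m$. A locally finite covering by such sets $U$ shows that $\mathcal D^r$ is open in $C^r$. It is therefore a Baire space [12, Chapter 2].

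In the min-max case let $K=K(x,y):=\{k:g_k(x,y)=\sigma(x,y)\}$ and let $\Delta_K$ be the set of probability vectors supported in $K$. Writing $D_xg$, $D_yg$ for the partial Jacobians, set
$$\Lambda(x,y):=\{\mu\in\Delta_K:D_yg(x,y)^T\mu=0\},$$
$$V(x):=\{D_xg(x,y)^T\mu:\ y\in M(x),\ \mu\in\Lambda(x,y)\}.$$
The following estimate for the Clarke subdifferential is due to Dorsch, Jongen and Shikhman [8] under CC and to Boţ [6] under C\*.

**Theorem 1** *In the min-max case, Condition C\* implies*
$$\partial^C\varphi(x)\subseteq\operatorname{conv}V(x)\qquad\forall x\in\mathbb R^n.\tag{2}$$

Both papers ask when (2) is an equality. Boţ obtains equality for jointly convex data, and for $s=0$ under a selection hypothesis. He identifies the lack of exact subdifferential formulae for value functions as the obstacle to going further. The next example shows that no formula in finitely many derivatives at the minimizers can cover all data.

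**Example 1** Let $k\ge3$ be odd and $n=m=s=1$. Compare the min-max data $g_{0,1}=\pm(x-y^k)+y^{2k}$ and $g_{0,1}=\pm x+y^{2k}$. Both fulfill CC and have $M(0)=\{0\}$, and they agree to order $k-1$ at the origin. Near $0$ their value functions are $x^2$ and $|x|$, respectively.

We prove that for *generic* data in $\mathcal D^r$, $r\ge2$, there is such a formula, and that two derivatives suffice in every dimension (Theorem 3). It replaces $\Lambda$ by a set $\Lambda^*$ of essential multipliers. From this we determine for which $n,m,s,r$ the inclusion (2) is generically an equality (Theorem 11). The formula holds at all parameters $x$ simultaneously. This is the difficulty, since generic families contain problems with several minimizers, degenerate minimizers and nonunique multipliers.

First-order estimates such as (2) go back to Gauvin and Dubeau [11]; see [13] for extensions and exact formulae in special situations. The closest earlier work is Rockafellar's. In [14] he describes subgradients through limits of augmented Lagrangian multipliers at neighboring parameters, and in [15] he obtains an upper estimate by multipliers satisfying a second-order necessary condition. Our definition of $\Lambda^*$ builds on these ideas. Bolte, Pauwels and Traoré [4] show that for definable data the first-order estimate is a conservative field, hence exact almost everywhere, and they note that it can be strict. Semialgebraic problems at generic parameter values are studied in [9]. These results do not give an exact formula at the exceptional parameters in terms of derivatives at the minimizers.

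For a locally Lipschitz function $f$, the *Fréchet subdifferential* $\partial^Ff(x)$ consists of all $v$ with $f(x')\ge f(x)+\langle v,x'-x\rangle+o(\|x'-x\|)$. The graph of the *Mordukhovich subdifferential* $\partial^Mf$ is the closure of the graph of $\partial^Ff$, and $\partial^Cf(x)=\operatorname{conv}\partial^Mf(x)$. We need two standard facts [16, 8.5 and 8.47].

- If $v\in\partial^Ff(x)$, then $f-\psi$ has a strict local minimum at $x$ for some $C^1$ function $\psi$ with $\nabla\psi(x)=v$.
- If $v\in\partial^Mf(x)$, then there are $(x^i,v^i)\to(x,v)$ and $C_i>0$ such that $f-\langle v^i,\cdot\rangle+C_i\|\cdot-x^i\|^2$ has a strict local minimum at $x^i$.

A *Nash manifold* is a semialgebraic $C^\infty$ submanifold. By a *stratification* of a Euclidean space we mean a finite partition into Nash manifolds satisfying Whitney's condition (a): if points of one stratum converge to a point $z$ of a stratum $S$ and their tangent spaces converge, then the limit contains $T_zS$. A map is *transversal* to a stratification at a point if it is transversal there to the stratum containing its value.

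We use the Tarski–Seidenberg theorem and semialgebraic dimension theory freely, together with the following facts [3, 9.7.11, 8.9.5 and 9.3.2].

**Theorem 2** *(a) Finitely many semialgebraic sets are unions of strata of some stratification.*

*(b) Every Nash manifold is a continuous semialgebraic retract of an open semialgebraic neighborhood.*

*(c) (Hardt) Let $f:X\to S$ be continuous and semialgebraic, and let $X_1,X_2\subseteq X$ be semialgebraic. Then $S$ has a finite semialgebraic partition such that over each piece $S'$ there is a homeomorphism $\theta:S'\times H\to f^{-1}(S')$ with $f(\theta(z,h))=z$ and $\theta^{-1}(X_i)=S'\times H_i$ for some $H_1,H_2\subseteq H$.*

## 2 The main result

Let $u\in\mathbb R^{s+1}$, let $A:\mathbb R^m\to\mathbb R^{s+1}$ be linear, and let $Q:\mathbb R^m\to\mathbb R^{s+1}$ have quadratic forms as components.

**Definition 1** A vector $\mu$ is an *essential multiplier*, written $\mu\in\Lambda^*(u,A,Q)$, if for every $\varepsilon>0$ there are $\rho>0$, a sequence $(u^i,A^i,\mu^i)\to(u,A,\mu)$ and numbers $\kappa_i>0$ such that
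$$F(u^i+A^id+Q(d)+w)\ge F(u^i)+\langle\mu^i,w\rangle-\kappa_i\|w\|^2-\varepsilon\|d\|^2\tag{3}$$
for all $i$, all $\|d\|\le\rho$ and all $w\in\mathbb R^{s+1}$.

The numbers $\kappa_i$ may be unbounded, but $\rho$ must not depend on $i$. The definition is a first-order formula over the reals, so $\Lambda^*$ has a semialgebraic graph, determined by $F$ and $m$ alone. Section 3 describes it in classical terms for the min-max case.

For $C^2$ data put
$$\Lambda^*(x,y):=\Lambda^*\big(g(x,y),\,D_yg(x,y),\,\tfrac12D^2_{yy}g(x,y)\big),$$
$$V^*(x):=\{D_xg(x,y)^T\mu:\ y\in M(x),\ \mu\in\Lambda^*(x,y)\}.$$

**Theorem 3** *(a) If $g$ is of class $C^2$ and fulfills Condition C\*, then $\partial^M\varphi(x)\subseteq V^*(x)$ and $\partial^C\varphi(x)\subseteq\operatorname{conv}V^*(x)$ for all $x$.*

*(b) For all $g$ in an open and dense subset of $\mathcal D^\infty$,*
$$\partial^M\varphi(x)=V^*(x)\quad\text{and}\quad\partial^C\varphi(x)=\operatorname{conv}V^*(x)\qquad\forall x\in\mathbb R^n.\tag{4}$$

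*(c) There is $D_0=D_0(n,m)$ with the following property. Let $g$ be of class $C^\infty$ and $D\ge D_0$. For almost every polynomial map $p:\mathbb R^m\to\mathbb R^{s+1}$ of degree at most $D$, the data $g(x,y)+p(y)$ satisfy (4), provided that they fulfill Condition C\*.*

*(d) For $2\le r<\infty$, (4) holds on a residual subset of $\mathcal D^r$.*

To prove equality we first turn an essential multiplier into a Fréchet subgradient by changing the data. Transversality then allows us to obtain the same effect by changing only $x$. The next two lemmas provide the first step.

**Lemma 4** *Let Condition C\* hold and let $M(x)=\{y\}$. Suppose that for some $R,\kappa>0$*
$$F(g(x,y+d)+w)\ge\varphi(x)+\langle\mu,w\rangle-\kappa\|w\|^2\qquad\forall\|d\|\le R,\ \forall w.$$
*Then $D_xg(x,y)^T\mu\in\partial^F\varphi(x)$.*

**Proof.** Let $x'\to x$ and $y'\in M(x')$, so that $y'\to y$. Take $d=y'-y$ and
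$$w=g(x',y')-g(x,y')=D_xg(x,y)(x'-x)+o(\|x'-x\|).$$
The left-hand side of the assumed inequality is then $\varphi(x')$. ∎

**Lemma 5** *Let $h:\mathbb R^m\to\mathbb R^{s+1}$ be a $C^2$ map with second-order Taylor polynomial $u+Ad+Q(d)$ at $0$, and let $\mu\in\Lambda^*(u,A,Q)$. Suppose that $F(h(d))\ge F(u)+c\|d\|^N$ for $\|d\|\le R$, where $c\ge0$, $N\ge3$ and $R>0$. Then there are polynomial maps $\pi^j\to0$ of degree at most two, vectors $\mu^j\to\mu$ and numbers $\kappa_j,\varepsilon_j>0$ such that $h^j:=h+\pi^j$ satisfies*
$$F(h^j(d)+w)\ge F(h^j(0))+\langle\mu^j,w\rangle-\kappa_j\|w\|^2+c\|d\|^N+\varepsilon_j\|d\|^2\tag{5}$$
*for all $\|d\|\le R$ and all $w$.*

**Proof.** Fix $\varepsilon>0$ and take $\rho$ and the sequences from Definition 1. Shrink $\rho$ so that $\rho\le R$ and
$$L\|h(d)-u-Ad-Q(d)\|+c\|d\|^N\le\varepsilon\|d\|^2\qquad\forall\|d\|\le\rho.$$
Put $\pi(d):=u^i-u+(A^i-A)d+3\varepsilon\|d\|^2e$. For $\|d\|\le\rho$, inequality (3) gives (5) for $h+\pi$, with $\mu^i$, $\kappa_i$ and $\varepsilon$.

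Now take $i$ so large that $2L\|u^i-u\|+LR\|A^i-A\|\le\varepsilon\rho^2$. For $\rho\le\|d\|\le R$,
$$F(h(d)+\pi(d)+w)\ge F(u^i)+c\|d\|^N+\varepsilon\|d\|^2+\varepsilon\rho^2-L\|w\|.$$
After enlarging $\kappa_i$ we have $\varepsilon\rho^2-L\|w\|\ge\langle\mu^i,w\rangle-\kappa_i\|w\|^2$ for all $w$. It remains to take $\varepsilon=1/j$ and $i=i(j)$ large enough. ∎

The second step rests on the fact that transversal preimages commute with closures, even in the presence of additional variables.

**Lemma 6** *Let $J,E$ be Euclidean spaces and let $\Gamma\subseteq J\times E$ be semialgebraic. There is a stratification of $J$, compatible with any given finite family of semialgebraic sets, with the following property. If a $C^1$ map $\Theta:\mathbb R^\nu\to J$ is transversal to it at $\bar\omega$ and $(\Theta(\bar\omega),\xi)\in\operatorname{cl}\Gamma$, then there are $(\omega^j,\xi^j)\to(\bar\omega,\xi)$ with $(\Theta(\omega^j),\xi^j)\in\Gamma$.*

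**Proof.** Call a Nash manifold $S\subseteq J$ *good* if it has the following property. For every $(z,\xi)\in\operatorname{cl}\Gamma$ with $z\in S$ there are continuous maps $(\alpha_j,\beta_j):S\to\Gamma$ converging locally uniformly to a map $z'\mapsto(z',\beta(z'))$ with $\beta(z)=\xi$.

Let $S$ be any Nash manifold in $J$ and let $\pi:O\to S$ be a retraction as in Theorem 2(b). Apply Theorem 2(c) to the map $O\times E\to S$, $(z,\xi)\mapsto\pi(z)$, and to the subsets $\Gamma\cap(O\times E)$ and $S\times E$. We claim that the interior $S^\circ$ in $S$ of each piece is good.

Indeed, let $(z,\xi)=\theta(z,h)\in\operatorname{cl}\Gamma$ with $z\in S^\circ$. Points of $\Gamma$ tending to $(z,\xi)$ eventually have the form $\theta(z_j,h_j)$ with $h_j\to h$. The maps $\theta(\cdot,h_j)$ take values in $\Gamma$ and converge locally uniformly to $\theta(\cdot,h)$. This limit takes values in $S\times E$, so it has the required form.

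The rest of $S$ has smaller dimension. By induction on the dimension, $J$ is a finite disjoint union of good manifolds. Choose a stratification compatible with these and with the given sets.

Now let $\Theta,\bar\omega,\xi$ be as in the statement, and let $S$ be the good manifold containing $z:=\Theta(\bar\omega)$. The map $(\omega,z')\mapsto\Theta(\omega)-z'$ from $\mathbb R^\nu\times S$ to $J$ is a submersion at $(\bar\omega,z)$. On a closed ball $B$ around $0$ it therefore has a continuous right inverse $b\mapsto(\omega(b),z(b))$, with value $(\bar\omega,z)$ at $0$.

The maps $b\mapsto\alpha_j(z(b))-z(b)$ tend to $0$ uniformly on $B$. By Brouwer's theorem they have fixed points $b_j\to0$ for large $j$. Then $\Theta(\omega(b_j))=\alpha_j(z(b_j))$, and we take $\omega^j=\omega(b_j)$ and $\xi^j=\beta_j(z(b_j))$. ∎

We next construct the map to which Lemma 6 will be applied. Ordinary multijets are unsuitable for proving openness, because minimizers can collide. We use interpolation instead, as is done in [1] to extend multijets across the diagonal.

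Put $N:=2(n+m+1)$ and $l:=n+2$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^m\to\mathbb R^{s+1}$ of degree less than $l(N+1)$ in each variable, and let $J:=(\mathbb R^m)^l\times\mathcal P$.

For $\mathbf y=(y_1,\dots,y_l)$ and a smooth map $h$, let $I_{\mathbf y}h\in\mathcal P$ be the tensor product Hermite interpolant of $h$. Its nodes in each variable are the corresponding coordinates of $y_1,\dots,y_l$, each repeated $N+1$ times; multiplicities are added when nodes coincide. The operator $I_{\mathbf y}$ is the identity on $\mathcal P$, and $I_{\mathbf y}h$ has the same $N$-jet as $h$ at every $y_a$. In particular, elements of $\mathcal P$ can have arbitrary $N$-jets at up to $l$ distinct points. For $C^\infty$ data define
$$\Theta_g:\mathbb R^n\times(\mathbb R^m)^l\to J,\qquad\Theta_g(x,\mathbf y):=\big(\mathbf y,I_{\mathbf y}g(x,\cdot)\big).$$
Newton's interpolation formula and the Hermite–Genocchi integral formula for divided differences [5] show that $\Theta_g$ is of class $C^\infty$. They also give an integer $r_0$ such that, for compact $U$ and a compact box $W$, the restrictions of $\Theta_g$ and $D\Theta_g$ to $U\times W^l$ depend continuously on the derivatives of $g$ up to order $r_0$ on $U\times W$.

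Let $\Gamma\subseteq J\times\mathbb R^{s+3}$ be the semialgebraic set of all $(\mathbf y,q,\mu,c,R)$ with $c,R>0$ that satisfy the following conditions.

- **(Γ1)** There is $\kappa>0$ such that, for all $\|d\|\le R$ and all $w$,
$$F(q(y_1+d)+w)\ge F(q(y_1))+\langle\mu,w\rangle-\kappa\|w\|^2+c\|d\|^N.$$
- **(Γ2)** $F(q(y_a+d))\ge F(q(y_a))+c\|d\|^N$ for all $a$ and all $\|d\|\le R$.
- **(Γ3)** $F(q(y_a))>F(q(y_1))$ whenever $y_a\ne y_1$.

For a smooth map $h$ put
$$\gamma_k(h,y):=\liminf_{d\to0,\ d\ne0}\frac{F(h(y+d))-F(h(y))}{\|d\|^k}\in[-\infty,\infty].$$
Since $F$ is Lipschitz, this depends only on the $k$-jet of $h$ at $y$. We define two semialgebraic subsets of $J$:

- $Z$ consists of all $(\mathbf y,q)$ with $\gamma_N(q,y_1)=0$.
- $Y$ consists of all $(\mathbf y,q)$ for which the $y_a$ are distinct, all $\gamma_N(q,y_a)$ are positive, and all values $F(q(y_a))$ are equal.

Fix a stratification $\mathcal S$ given by Lemma 6 for $\Gamma$, compatible with $Y$ and $Z$. We call $g$ *transversal at $x$* if $\Theta_g$ is transversal to $\mathcal S$ at $(x,\mathbf y)$ for every $\mathbf y\in M(x)^l$.

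**Proposition 7** *Let $g$ be of class $C^\infty$, fulfill Condition C\* and be transversal at $\bar x$. Then $V^*(\bar x)\subseteq\partial^M\varphi(\bar x)$.*

**Proof.** *Step 1: $\gamma_N(g(\bar x,\cdot),y)>0$ for every $y\in M(\bar x)$.*

For even $k\ge2$ let $\mathcal T_k$ be the space of polynomial maps of degree at most $k$, and let $Z_k:=\{q\in\mathcal T_k:\gamma_k(q,0)=0\}$. Adding $t\|d\|^ke$ to $q$ adds $t$ to $\gamma_k(q,0)$. Thus $Z_k$ meets each line in this direction at most once. For $k\ge4$, the truncation $\mathcal T_k\to\mathcal T_{k-2}$ is constant on these lines and maps $Z_k$ into $Z_{k-2}$. By induction, $\operatorname{codim}Z_k\ge k/2$, so $\operatorname{codim}Z_N>n+m$.

Let $\tau:J\to\mathcal T_N$ send $(\mathbf y,q)$ to the Taylor polynomial of $q(y_1+\cdot)$. It is a submersion, and $\tau\circ\Theta_g$ depends only on $(x,y_1)$. If $\Theta_g$ met a stratum $S\subseteq Z$ transversally at some point, applying $D\tau$ would give $\dim\mathcal T_N\le n+m+\dim Z_N$, which is false. Hence $\gamma_N\ne0$ on $M(\bar x)$, while $\gamma_N\ge0$ there by minimality.

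*Step 2: $M(\bar x)$ has fewer than $l$ points.*

Define $Y'$ as $Y$, but without requiring equal values. The strict local minimizers of $F\circ q$ form a countable semialgebraic set, hence a finite one. Therefore $\dim Y'\le\dim\mathcal P$.

For fixed distinct $y_1,\dots,y_l$, choose $p_2,\dots,p_l\in\mathcal P$ such that $p_a$ has the $N$-jet of the constant $e$ at $y_a$ and zero $N$-jet at the other points. The map $(q,t)\mapsto q+\sum_{a\ge2}t_ap_a$ injects $Y_{\mathbf y}\times\mathbb R^{l-1}$ into $Y'_{\mathbf y}$, where the subscript denotes the fiber over $\mathbf y$. Consequently $\dim Y\le\dim\mathcal P-(l-1)$, that is,
$$\operatorname{codim}Y\ge lm+n+1.$$
This exceeds the dimension of the domain of $\Theta_g$, so $\Theta_g$ cannot meet a stratum of $Y$ transversally. Together with Step 1 this proves the claim.

*Step 3: changing the data.*

Let $\bar y_1\in M(\bar x)$ and $\mu\in\Lambda^*(\bar x,\bar y_1)$. List all points of $M(\bar x)$, with repetitions, as $\bar{\mathbf y}=(\bar y_1,\dots,\bar y_l)$. Put $\bar q:=I_{\bar{\mathbf y}}g(\bar x,\cdot)$. By Step 1 there are $c,R>0$ with
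$$F(\bar q(\bar y_a+d))\ge\varphi(\bar x)+2c\|d\|^N\qquad\forall a,\ \forall\|d\|\le R.$$
Apply Lemma 5 to $\bar q(\bar y_1+\cdot)$ with the constant $2c$, and put $t_j:=L\|\pi^j(0)\|+1/j$. Choose $p^j\to0$ in $\mathcal P$ with the $N$-jet of $\pi^j(\cdot-\bar y_1)$ at $\bar y_1$ and the $N$-jet of the constant $t_je$ at each $\bar y_a\ne\bar y_1$.

For large $j$, the Taylor remainders of $p^j$ at these points have norm at most $(c/L)\|d\|^N$ for $\|d\|\le R$. Thus $(\bar{\mathbf y},\bar q+p^j,\mu^j,c,R)$ satisfies (Γ1) and (Γ2). It satisfies (Γ3) by the choice of $t_j$. Hence
$$\big(\Theta_g(\bar x,\bar{\mathbf y}),\mu,c,R\big)\in\operatorname{cl}\Gamma.$$

*Step 4: changing the parameter.*

By Lemma 6 there are
$$(x^j,\mathbf y^j,\lambda^j,c_j,R_j)\to(\bar x,\bar{\mathbf y},\mu,c,R)$$
with $(\mathbf y^j,q^j,\lambda^j,c_j,R_j)\in\Gamma$, where $q^j:=I_{\mathbf y^j}g(x^j,\cdot)$. Taylor's theorem gives
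$$\|g(x^j,y_a^j+d)-q^j(y_a^j+d)\|\le C\|d\|^{N+1}\qquad\forall\|d\|\le1,$$
with $C$ independent of $j$. So for large $j$, conditions (Γ1)–(Γ3) hold with $g(x^j,\cdot)$ in place of $q^j$, with the constant $c/2$ and with a radius $R'>0$ independent of $j$.

By upper semicontinuity, every point of $M(x^j)$ eventually lies within distance $R'$ of some $y_a^j$. By (Γ2) it equals $y_a^j$, and by (Γ3) it equals $y_1^j$. Now (Γ1) and Lemma 4 give $D_xg(x^j,y_1^j)^T\lambda^j\in\partial^F\varphi(x^j)$. In the limit, $D_xg(\bar x,\bar y_1)^T\mu\in\partial^M\varphi(\bar x)$. ∎

For finite $r$ we replace transversality by a category argument in the manner of Fort [10].

**Lemma 8** *Let $1\le r<\infty$. Every $g$ in a residual subset of $\mathcal D^r$ has the following property for all $x$: if $g^j\to g$ in $\mathcal D^r$, $v^j\in\partial^F\varphi_{g^j}(x)$ and $v^j\to v$, then $v\in\partial^M\varphi_g(x)$.*

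**Proof.** For $B$ in a countable base of open sets of $\mathbb R^n\times\mathbb R^n$, let $\mathcal O_B$ be the set of $g\in\mathcal D^r$ for which the graph of $\partial^F\varphi_g$ meets $B$.

This set is open. Indeed, let $\varphi_g-\psi$ have a strict local minimum at $x$, where $\psi\in C^1$ and $(x,\nabla\psi(x))\in B$. We have $|\varphi_{g'}-\varphi_g|\le L\sup\|g'-g\|$. So for $g'$ near $g$, the function $\varphi_{g'}-\psi$ has a local minimizer $x'$ near $x$, and $\nabla\psi(x')\in\partial^F\varphi_{g'}(x')$.

The boundaries of the sets $\mathcal O_B$ are therefore nowhere dense. Let $g$ lie in none of them. In the situation of the lemma, $g\in\operatorname{cl}\mathcal O_B$ whenever $(x,v)\in B$. Hence $g\in\mathcal O_B$ for all these $B$, which means that $v\in\partial^M\varphi_g(x)$. ∎

**Proof of Theorem 3.** It suffices to treat $\partial^M\varphi$.

(a) Let $v\in\partial^M\varphi(\bar x)$. Choose $(x^i,v^i)\to(\bar x,v)$ and $C_i>0$ such that $x^i$ is the only minimizer of $\varphi-\langle v^i,\cdot\rangle+C_i\|\cdot-x^i\|^2$ on a closed ball $B_i$ around $x^i$. Take $y^i\in M(x^i)$; we may assume $y^i\to\bar y\in M(\bar x)$. Minimize
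$$F(u)+\kappa\|u-g(x,y)\|^2-\langle v^i,x\rangle+C_i\|x-x^i\|^2+\tfrac1i\|y-y^i\|^2$$
over $x\in B_i$, $\|y-y^i\|\le2$ and $u\in\mathbb R^{s+1}$.

The minimum over $u$ of the first two terms lies between $\sigma(x,y)-L^2/(4\kappa)$ and $\sigma(x,y)$. Hence the $(x,y)$-components of minimizers tend to $(x^i,y^i)$ as $\kappa\to\infty$. Choose $\kappa=\kappa_i\ge i$ and a minimizer $(\tilde x^i,\tilde y^i,u^i)$ with $\tilde x^i\in\operatorname{int}B_i$ and
$$(1+C_i)\|\tilde x^i-x^i\|+\|\tilde y^i-y^i\|\le1/i.$$
The vector $\mu^i:=2\kappa_i(g(\tilde x^i,\tilde y^i)-u^i)$ belongs to $\partial^FF(u^i)$, so $\|\mu^i\|\le L$. Thus $u^i\to g(\bar x,\bar y)$, and we may assume $\mu^i\to\mu$. Stationarity in $x$ reads
$$D_xg(\tilde x^i,\tilde y^i)^T\mu^i=v^i-2C_i(\tilde x^i-x^i),$$
and gives $v=D_xg(\bar x,\bar y)^T\mu$ in the limit.

For $\|d\|\le1$ put $G^i(d):=g(\tilde x^i,\tilde y^i+d)-g(\tilde x^i,\tilde y^i)$. Comparing the minimizer with $(\tilde x^i,\tilde y^i+d,u^i+G^i(d)+w)$ gives
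$$F\big(u^i+G^i(d)+\tfrac2i\langle\tilde y^i-y^i,d\rangle e+w\big)\ge F(u^i)+\langle\mu^i,w\rangle-\kappa_i\|w\|^2-\tfrac1i\|d\|^2.$$
Let $A^id:=D_yg(\tilde x^i,\tilde y^i)d+\frac2i\langle\tilde y^i-y^i,d\rangle e$ and $Q:=\frac12D^2_{yy}g(\bar x,\bar y)$. Given $\varepsilon>0$, continuity of the second derivatives provides $\rho\in(0,1]$ such that, for all large $i$,
$$L\|G^i(d)-D_yg(\tilde x^i,\tilde y^i)d-Q(d)\|\le\tfrac\varepsilon2\|d\|^2\qquad\forall\|d\|\le\rho.$$
Then (3) holds for all large $i$, so $\mu\in\Lambda^*(\bar x,\bar y)$.

(c) Put $D_0:=ml(N+1)$. Then the space of admissible $p$ contains $\mathcal P$, so $(x,\mathbf y,p)\mapsto\Theta_{g+p}(x,\mathbf y)$ is a submersion. By the parametric transversality theorem [12, Chapter 3], $\Theta_{g+p}$ is everywhere transversal to $\mathcal S$ for almost every $p$. Apply (a) and Proposition 7.

(b) Let $\mathcal G$ be the set of $g\in\mathcal D^\infty$ that are transversal at every $x$. These data satisfy (4) by (a) and Proposition 7.

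We use the following observation. Suppose that $\Theta_{g^j}$ is not transversal to $\mathcal S$ at a point $\omega^j$, and that its value and derivative there converge to those of $\Theta_g$ at $\omega$. Then $\Theta_g$ is not transversal to $\mathcal S$ at $\omega$. To see this, take unit vectors orthogonal both to the image of the derivative and to the stratum, pass to a subsequence, and apply Whitney's condition (a).

For openness, let $g\in\mathcal G$ and let $U,W$ be as in (1). All data sufficiently close to $g$ in the uniform $C^{r_0}$ norm on $U\times\mathbb R^m$ are transversal at every $x\in U$. Otherwise transversality fails for some $g^j\to g$ at points $(x^j,\mathbf y^j)$ with $x^j\in U$ and $\mathbf y^j\in M_{g^j}(x^j)^l\subseteq W^l$. A cluster point $(x,\mathbf y)$ satisfies $\mathbf y\in M_g(x)^l$, which contradicts the observation. A locally finite covering by such sets $U$ shows that $\mathcal G$ is open.

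For density, let $\mathcal O_k$ be the set of $C^\infty$ data for which $\Theta_g$ is transversal to $\mathcal S$ on $[-k,k]^{n+lm}$. It is open by the observation. To see that it is dense, take a smooth compactly supported $\chi$ equal to $1$ near $[-k,k]^{n+m}$. By the proof of (c), $g+\chi p\in\mathcal O_k$ for almost every $p$. Baire's theorem shows that $\mathcal D^\infty\cap\bigcap_k\mathcal O_k$, a subset of $\mathcal G$, is dense in $\mathcal D^\infty$.

(d) Let $g$ belong to the residual set of Lemma 8, and let $\bar y\in M(\bar x)$ and $\mu\in\Lambda^*(\bar x,\bar y)$. Take $W$ as in (1) and a closed ball $B$ of radius $R$ around $\bar y$ containing $W$. Apply Lemma 5 to $g(\bar x,\bar y+\cdot)$ with $c=0$. Put
$$g^j(x,y):=g(x,y)+\chi(x,y)\pi^j(y-\bar y),$$
where $\chi$ is smooth, compactly supported and equal to $1$ near $\{\bar x\}\times B$. Then $g^j\to g$ in the strong topology. For large $j$ we have $g^j\in\mathcal D^r$ and $M_{g^j}(\bar x)\subseteq W$, so (5) gives $M_{g^j}(\bar x)=\{\bar y\}$. By Lemma 4, $D_xg(\bar x,\bar y)^T\mu^j\in\partial^F\varphi_{g^j}(\bar x)$. Lemma 8 and (a) finish the proof. ∎

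**Remark 1** The construction in (d) works for every $g\in\mathcal D^2$. Hence every upper estimate for $\partial^M\varphi_g(x)$ that has a closed graph as a mapping of $g$ contains $V^*(x)$.

**Remark 2** Suppose that $\sigma$ is bounded below and $D$ is even. Then the proviso in (c) is met for all $p$ in an open cone containing $(1+\|y\|^2)^{D/2}e$, and so by arbitrarily small perturbations.

## 3 The min-max case

From now on $F(u)=\max_ku_k$. For $C^2$ data and a point $(x,y)$ we write
$$u=g(x,y),\qquad A=D_yg(x,y),\qquad Q=\tfrac12D^2_{yy}g(x,y),$$
and omit the arguments of $K$, $\Lambda$ and $\Lambda^*$. For a linear map $A'$ let $\mathcal K(A'):=\{d:(A'd)_k\le0\ \forall k\in K\}$. Thus $\mathcal K(A)$ is the usual critical cone.

**Proposition 9** *One has $\mu\in\Lambda^*$ if and only if for every $\varepsilon>0$ there are $\rho>0$ and $(A^i,\mu^i)\to(A,\mu)$ such that, for all $i$,*

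*(i) $\mu^i\in\Delta_K$ and $(A^i)^T\mu^i=0$;*

*(ii) $\langle\mu^i,Q(d)\rangle\ge-\varepsilon\|d\|^2$ for all $d\in\mathcal K(A^i)$;*

*(iii) $\max_{k\in K}(A^id+Q(d))_k\ge-\varepsilon\|d\|^2$ for all $\|d\|\le\rho$.*

**Proof.** Assume (3). After shrinking $\rho$ and discarding finitely many $i$, the largest components of $u^i+A^id+Q(d)$ have their indices in $K$ whenever $\|d\|\le\rho$. Taking $d=0$ shows that $\mu^i$ is a subgradient of $F$ at $u^i$, so $\mu^i\in\Delta_K$. Taking $w=-A^id-Q(d)$ and letting $d\to0$ gives $(A^i)^T\mu^i=0$.

For $d\in\mathcal K(A^i)$ and small $t>0$ we have $F(u^i+tA^id)\le F(u^i)$. So (3), applied to $td$ and $w=-t^2Q(d)$, gives (ii) as $t\downarrow0$. Finally, $w=0$ gives (iii).

Conversely, assume (i)–(iii) and fix $i$. We claim that (3) holds with $u^i=u$, with $2\varepsilon$ in place of $\varepsilon$, and with some $\kappa_i$. Otherwise, for every $j$ there are $w^j$ and $\|d^j\|\le\rho$ with
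$$\max_{k\in K}(A^id^j+Q(d^j)+w^j)_k<\langle\mu^i,w^j\rangle-j\|w^j\|^2-2\varepsilon\|d^j\|^2.\tag{6}$$
By (i), this implies $\langle\mu^i,Q(d^j)\rangle<-j\|w^j\|^2-2\varepsilon\|d^j\|^2$. Hence $d^j\ne0$ and $\|w^j\|/\|d^j\|\to0$. A nonzero cluster point of $(d^j)$ would contradict (iii), so $d^j\to0$. By (6), any cluster point $d$ of $d^j/\|d^j\|$ lies in $\mathcal K(A^i)$. It also satisfies $\langle\mu^i,Q(d)\rangle\le-2\varepsilon$, which contradicts (ii). ∎

Conditions (i) and (ii) are the familiar first- and second-order conditions for slightly tilted data. Condition (iii) requires minimality on a ball of fixed radius, and so reflects that $M(x)$ consists of global minimizers.

The next result bounds $\Lambda^*$ from both sides without using limits. Let $A_K$ consist of the rows of $A$ with index in $K$, and put
$$\delta:=|K|-1-\operatorname{rank}A_K,\qquad\Lambda_+:=\{\mu\in\Lambda:\langle\mu,Q(d)\rangle\ge0\ \forall d\in\mathcal K(A)\}.$$
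Index bounds of the kind in (b) are known as necessary optimality conditions from the work of Arutyunov and of Arutyunov, Karamzin and Pereira [2]. We need the bound for every essential multiplier.

**Proposition 10** *(a) One has $\Lambda_+\subseteq\Lambda^*\subseteq\Lambda$. If $y\in M(x)$, then $\Lambda^*\ne\emptyset$.*

*(b) If $\mu\in\Lambda^*$, then the form $\langle\mu,Q(\cdot)\rangle$ has at most $\max\{\delta-1,0\}$ negative eigenvalues on $\ker A_K$.*

*(c) If $\delta\le1$ and some element of $\Lambda$ is positive on all of $K$, then $\Lambda^*=\Lambda_+$.*

**Proof.** (a) The second inclusion follows from (i). For $\mu\in\Lambda_+$ take constant sequences, so that (i) and (ii) hold. If (iii) failed along a sequence $d^j\to0$, a cluster point $d$ of $d^j/\|d^j\|$ would lie in $\mathcal K(A)$ and satisfy $\langle\mu,Q(d)\rangle\le-\varepsilon$, which is impossible.

For the last assertion, apply Theorem 3(a) to the data $(x',y')\mapsto g(x,y')+\|y'-y\|^4e$. Their value function is constant, their only minimizer is $y$, and they have the same $u,A,Q$ there.

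(b) We discard all components outside $K$. Suppose that, for some $\varepsilon>0$, we have $\langle\mu,Q(w)\rangle\le-4\varepsilon\|w\|^2$ on a subspace $T\subseteq\ker A$ of dimension $\max\{\delta,1\}$. Take $\rho,A^i,\mu^i$ from Proposition 9, and let $X:=(\ker A)^\perp$.

For large $i$, the map $A^i$ is injective on $X$ with uniformly bounded inverse. The orthogonal complement $E_i$ of $A^iX$ in $(\mu^i)^\perp$ has dimension $\delta$. Since $A^i\to0$ on $T$, there are linear maps $G_i:T\to X$ with $G_i\to0$ such that
$$B_iw:=A^i(w+G_iw)\in E_i\qquad\forall w\in T.$$
Moreover $B_i\to0$. By (ii), $B_i$ is injective for large $i$. This is impossible if $\delta=0$. Otherwise $B_i:T\to E_i$ is an isomorphism.

Decompose
$$Q(w)=\langle\mu^i,Q(w)\rangle e-A^iz_i(w)+P_i(w),$$
with uniformly bounded quadratic maps $z_i:T\to X$ and $P_i:T\to E_i$. There is a unit vector $w_i\in T$ with $P_i(w_i)\in\mathbb RB_iw_i$. This is clear for $\delta=1$. If it failed for $\delta\ge2$, normalizing $B_i^{-1}P_i$ would give an even self-map of the unit sphere of $T$ that never sends $w$ to $-w$. Such a map is homotopic to the identity, whereas even maps have even degree.

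We can therefore choose $\theta_i\in\mathbb R$ with
$$\|P_i(w_i)+\theta_iB_iw_i\|\le\varepsilon\le\|\theta_iB_iw_i\|.$$
Then $t_i:=1/\theta_i\to0$. The vectors $d_i:=t_i(w_i+G_iw_i)+t_i^2z_i(w_i)$ satisfy $\|d_i\|^2=t_i^2(1+o(1))$ and
$$A^id_i+Q(d_i)=t_i^2\big(\langle\mu^i,Q(w_i)\rangle e+P_i(w_i)+\theta_iB_iw_i+o(1)\big).$$
Every component of this vector is at most $t_i^2(-3\varepsilon+o(1))$, which contradicts (iii).

(c) A multiplier that is positive on $K$ forces $\mathcal K(A)=\ker A_K$. Now use (a) and (b). ∎

**Example 2** Let $m=1$ and $y=0$. For $g(x,y)=(y^2,-y^2)$ the set $\Lambda$ is the whole simplex, while Proposition 10(c) gives $\Lambda^*=\{\mu\in\Lambda:\mu_1\le1/2\}$.

Now add the function $g_2=-y$. Its multiplier is always zero, and $\Lambda_+$ is still given by $\mu_1\le1/2$. However, $\Lambda^*=\Lambda$. To see this, take $\mu^i\to\mu$ in $\Lambda$ with $\mu_0^i,\mu_1^i>0$ and use $A^i=(\mu_1^i/i,-\mu_0^i/i,-1)^T$ in Proposition 9. Thus neither classical multiplier set coincides with $\Lambda^*$ in general.

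We can now answer the question of [6, 8] for generic data. Consider the property
$$\partial^M\varphi(x)=V(x)\quad\text{and}\quad\partial^C\varphi(x)=\operatorname{conv}V(x)\qquad\forall x\in\mathbb R^n.\tag{7}$$
For $s=0$, the second equality holds for all data fulfilling C\*, by Clarke's theorem on max functions [7].

**Theorem 11** *In the min-max case the following statements hold.*

*(a) For all $n,m,s$, property (7) holds on a residual subset of $\mathcal D^1$.*

*(b) Let $2\le r\le\infty$, and let $s=0$ or $n\le\max\{1,m-s+1\}$. Then (7) holds on a residual subset of $\mathcal D^r$, and on an open and dense subset if $r=\infty$.*

*(c) Let $2\le r\le\infty$, $s\ge1$ and $n>\max\{1,m-s+1\}$. Then for all data in a nonempty open subset of $\mathcal D^r$ the inclusion (2) is strict at some point.*

**Proof.** (a) The inclusion $\partial^M\varphi(x)\subseteq V(x)$ is established in the proof of [6, Theorem 4]. For the converse we make the data locally affine, which brings us close to the convex case treated in [6].

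Let $g$ belong to the residual set of Lemma 8. Let $\bar z=(\bar x,\bar y)$ with $\bar y\in M(\bar x)$, and let $v=D_xg(\bar z)^T\mu$ with $\mu\in\Lambda(\bar z)$. Denote by $\ell_k$ the first-order Taylor polynomial of $g_k$ at $\bar z$. For $t>0$ put
$$\omega_t:=t+\max_k\max_{\|z-\bar z\|\le2t}\|Dg_k(z)-Dg_k(\bar z)\|.$$
Then $|g_k-\ell_k|\le2t\omega_t$ for $\|z-\bar z\|\le2t$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Define
$$g_k^t(z):=g_k(z)+\chi\Big(\frac{z-\bar z}t\Big)\big(\ell_k(z)-g_k(z)\big)-3t\omega_t\,\chi\Big(\frac{2(z-\bar z)}t\Big).$$
The perturbations have shrinking supports and $C^1$ norm $O(\omega_t)$, so $g^t\to g$ in $\mathcal D^1$ as $t\downarrow0$.

For $z=(x,y)$ with $\|z-\bar z\|\le t$,
$$\max_kg_k^t(z)\ge\sum_k\mu_k\ell_k(z)-3t\omega_t=\varphi(\bar x)-3t\omega_t+\langle v,x-\bar x\rangle,$$
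with equality at $\bar z$. For all other $z$ we have $\max_kg_k^t(z)\ge\varphi(x)-2t\omega_t$. This exceeds the previous bound when $x$ is near $\bar x$. Hence $v\in\partial^F\varphi_{g^t}(\bar x)$, and Lemma 8 gives $v\in\partial^M\varphi(\bar x)$.

(b) By Theorem 3 it suffices to show that $\Lambda^*=\Lambda$ at all minimizers, for an open and dense set of data. Suppose that $\Lambda^*\ne\Lambda$ at a minimizer. By Proposition 10(a), $\Lambda$ contains two distinct multipliers, so that $s\ge1$, and $\mathcal K(A)$ contains some $d\ne0$.

Let $S$ be the union of the supports of the multipliers, and let $\varrho$ be the rank of the gradients $D_yg_k$, $k\in S$. Distinct multipliers are linearly independent, so $\varrho\le|S|-2\le s-1$. These gradients are orthogonal to $d$, so $\varrho\le m-1$. Thus, for some $\varrho<\min\{m,s\}$, there are $\varrho+2$ functions $g_k$ with equal values whose $y$-gradients have rank at most $\varrho$.

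These conditions define finitely many closed algebraic sets of $1$-jets, of codimension
$$\varrho+1+2(m-\varrho)\ge m+\max\{2,m-s+2\}>m+n.$$
By Thom's jet transversality theorem and the density of $C^\infty$ in $C^r$ [12, Chapters 2 and 3], the data whose $1$-jets avoid these sets form an open and dense set.

(c) Put $\nu:=\max\{1,m-s+1\}$ and $b:=m-\nu$, so that $0\le b\le s-1$ and $n\ge\nu+1$. Write
$$y=(w,z)\in\mathbb R^\nu\times\mathbb R^b,\qquad x=(x_0,\xi,x')\in\mathbb R\times\mathbb R^\nu\times\mathbb R^{n-\nu-1}.$$
Define
$$\bar g_0=\|y\|^2-\sum_{j=1}^bz_j,\qquad\bar g_1=\bar g_0+x_0+\langle\xi,w\rangle-2(b+1)\|w\|^2,$$
$$\bar g_{1+j}=\|y\|^2+z_j\quad(1\le j\le b),\qquad\bar g_k=\bar g_0-1\quad(b+1<k\le s).$$
At the origin, $K=\{0,\dots,b+1\}$, $\ker A_K=\mathbb R^\nu\times\{0\}$ and $\delta=1$. The multipliers, restricted to $K$, are
$$\bar\mu(t)=\frac{(1-t,t,1,\dots,1)}{b+1},\qquad0\le t\le1.$$
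They satisfy $\langle\bar\mu(t),Q(y)\rangle=\|y\|^2-2t\|w\|^2$.

Let $g$ be close to $\bar g$ in the uniform $C^2$ norm. Then CC holds, because $\sigma\ge\bar g_0-1$. With $G:=(g_2,\dots,g_{b+1})$, consider near the origin, for $x'=0$, the equations
$$g_k=g_0\quad(1\le k\le b+1),\qquad D_wg_k-D_zg_k(D_zG)^{-1}D_wG=0\quad(k=0,1).$$
The term containing $G$ is absent if $b=0$. For $\bar g$, the linearization of this square system at the origin is
$$(x_0,\xi,w,z)\mapsto\Big(x_0,\ \big(z_j+\textstyle\sum_iz_i\big)_j,\ 2(b+1)w,\ \xi-2(b+1)w\Big),$$
which is invertible. So the system has a solution $(\hat x,\hat y)$ that tends to the origin as $g\to\bar g$.

At this solution the active set is still $K$. The gradients $D_yg_0$ and $D_yg_1$ are combinations of the $b$ independent rows of $D_yG$, with coefficients close to $-1$. Hence $\delta=1$, the space $\ker A_K$ is close to $\mathbb R^\nu\times\{0\}$, and $\Lambda(\hat x,\hat y)=\{\mu(t):0\le t\le1\}$ with $\mu(t)$ uniformly close to $\bar\mu(t)$.

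The function $\langle\mu(1/4),g(\hat x,\cdot)\rangle$ is strongly convex on $\mathbb R^m$ and stationary at $\hat y$. It lies below $\sigma(\hat x,\cdot)$, with equality at $\hat y$. Therefore $M(\hat x)=\{\hat y\}$.

By Proposition 10(b), $\mu(t)$ is not essential for $t\ge3/4$. By Theorem 3(a), every element of $\partial^C\varphi(\hat x)$ has first coordinate at most $\frac3{4(b+1)}+o(1)$ as $g\to\bar g$. The element of $V(\hat x)$ given by $\mu(1)$ has first coordinate $\frac1{b+1}+o(1)$. Thus (2) is strict at $\hat x$ for all $g$ in a neighborhood of $\bar g$. ∎

## References

[1] M. Ancona, T. Letendre, *Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields*, Analysis & PDE 18, 2025

[2] A.V. Arutyunov, *Second-order conditions in extremal problems. The abnormal points*, Transactions of the American Mathematical Society 350, 4341–4365, 1998; A.V. Arutyunov, D.Yu. Karamzin, F.L. Pereira, *Necessary optimality conditions for problems with equality and inequality constraints: abnormal case*, Journal of Optimization Theory and Applications 140, 391–408, 2009

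[3] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998

[4] J. Bolte, E. Pauwels, C. Traoré, *The adjoint state method for parametric definable optimization without smoothness or uniqueness*, arXiv:2603.26503, 2026

[5] C. de Boor, *Divided differences*, Surveys in Approximation Theory 1, 46–69, 2005

[6] R.I. Boţ, *An upper estimate for the Clarke subdifferential of an infimal value function proved via the Mordukhovich subdifferential*, Nonlinear Analysis 75, 1141–1146, 2012

[7] F.H. Clarke, *Generalized gradients and applications*, Transactions of the American Mathematical Society 205, 247–262, 1975

[8] D. Dorsch, H.Th. Jongen, V. Shikhman, *On topological properties of min-max functions*, Set-Valued and Variational Analysis 19, 237–253, 2011

[9] D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM Journal on Optimization 26, 513–534, 2016

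[10] M.K. Fort, Jr., *Points of continuity of semi-continuous functions*, Publicationes Mathematicae Debrecen 2, 100–102, 1951

[11] J. Gauvin, F. Dubeau, *Differential properties of the marginal function in mathematical programming*, Mathematical Programming Study 19, 101–119, 1982

[12] M.W. Hirsch, *Differential Topology*, Springer, New York, 1976

[13] B.S. Mordukhovich, N.M. Nam, N.D. Yen, *Subgradients of marginal functions in parametric mathematical programming*, Mathematical Programming 116, 369–396, 2009

[14] R.T. Rockafellar, *Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming*, Mathematical Programming Study 17, 28–66, 1982

[15] R.T. Rockafellar, *Marginal values and second-order necessary conditions for optimality*, Mathematical Programming 26, 245–286, 1983

[16] R.T. Rockafellar, R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998
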